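# Bounded degree does not always improve the approximation of Max-CSP

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a bound on the number of occurrences of each variable always improves the best approximation ratio of a hard Max-CSP. It does for Max-Cut, for Max-2-Sat and for every approximation resistant predicate. We show that in general it does not.

Without negated variables, we give two Boolean predicates for which ratio $1/2$ is trivial on all instances, while any larger ratio is NP-hard already at degree 2. Our main result allows arbitrary negations. We construct a finite set of Boolean predicates, of large arity, and constants $\alpha<1$ and $\Delta_0$. A linear programming algorithm achieves ratio $\alpha$ on all instances. Assuming the Unique Games Conjecture, any larger constant ratio is NP-hard on instances of degree at most $\Delta_0$.

## 1 Introduction

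Let $\Gamma$ be a finite set of Boolean predicates. An instance of Max-CSP($\Gamma$) is a list of constraints, each applying a predicate of $\Gamma$ to **distinct** variables. In the problem *with literals*, any argument of any constraint may also be negated. The *value* of an assignment is the fraction of constraints it satisfies, and the value of an instance is that of its best assignment. The *degree* of an instance is the largest number of constraints that contain one variable. Let $\alpha(\Gamma)$ be the supremum of the ratios achievable in polynomial time, and let $\alpha_\Delta(\Gamma)$ be the same quantity for instances of degree at most $\Delta$.

Feige, Karpinski and Langberg [FKL02] added a local improvement step to three algorithms: the random assignment, LP rounding for Max-Sat, and hyperplane rounding for Max-Cut. In each case they obtained a strictly better ratio for every fixed $\Delta$. Later work has supported the principle behind these results.

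- The random assignment can be beaten at bounded degree for every CSP [Hås00]. See [BMO+15] for sharper bounds.
- For Max-Cut the gain was improved in [HK23]. Under the Unique Games Conjecture it is $\tilde\Theta(1/\Delta)$ [BGH+26].
- Gains for Max-2-Sat and other Boolean 2-CSPs appear in [GHL+26, Gho26].

In the other direction, Trevisan [Tre01] transfers hardness results to degree $\Delta$ at a loss of $O(1/\sqrt\Delta)$. This loss is positive for every $\Delta$, so it leaves the general question open:

> If $\alpha(\Gamma)<1$, must $\alpha_\Delta(\Gamma)>\alpha(\Gamma)$ hold for every $\Delta$?

We answer this in the negative. To our knowledge no counterexample was known. Without literals, a short argument gives $\alpha_2(\Gamma)=\alpha(\Gamma)=1/2$, assuming only P $\ne$ NP. It relies on the constant assignments being optimal.

The problem with literals is much more rigid. An algorithm that ignores the instance does no better than a random assignment, and if the random assignment is optimal then [Hås00] supplies a gain. So a counterexample needs a nontrivial algorithm whose ratio is matched *exactly* at one fixed degree. We construct such a set $\Gamma$. Assuming P $\ne$ NP and the Unique Games Conjecture [Kho02], it satisfies
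$$\alpha_\Delta(\Gamma)=\alpha(\Gamma)<1\qquad\text{for all }\Delta\ge\Delta_0 .$$
A proof of the conjecture has been announced in [Ope26]. For this $\Gamma$, neither local improvement nor any other polynomial time method gets a better constant from the degree bound.

The idea is as follows. Our predicates nearly partition the cube into parts of measure $\alpha$, and in addition all of them accept a common set of *honest* strings. Rare strings are rejected by all predicates (a *fault*), and others may be accepted by many (a *prize*). Faults force the copies of a variable to agree, which allows degree reduction without loss. The rounding cannot always avoid faults, so it must be compensated. If the LP solution gives weight to dishonest strings, a small linear bias provides the compensation. If the solution is honest but has unusual marginals, the rounding wins prizes. In the hard instances, however, prizes are much rarer than faults. This follows from a gap between the exponents in the forward and reverse Gaussian Hölder inequalities.

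Section 2 treats the problem without literals. Section 3 defines the main predicates and analyzes the algorithm. Section 4 proves the matching hardness result.

## 2 The trivial algorithm for Max-CSP without literals

**Theorem 2.1** *There are Boolean predicates $P_0,P_1$ such that, without literals, one of the two constant assignments has value at least $1/2$ on every instance. On instances of degree 2, it is NP-hard to distinguish value 1 from value $1/2$.*

**Proof :** By [Fei98], for some $\varepsilon>0$ it is NP-hard to distinguish satisfiable 3CNF formulas from those of value at most $1-\varepsilon$. This holds even if each clause has three distinct variables and each variable occurs five times.

Place a constant degree expander on the clauses, and let $V$ be the set of its walks with $r$ vertices. By the expander walk bound (see [AFWZ95]), the constants can be chosen so that the following holds. For any $r$ sets of clauses of density at most $1-\varepsilon$, at most $|V|/10$ walks have their $i$th clause in the $i$th set for every $i$. Also fix a bounded degree graph $H$ on $V$ in which every set $X$ with $|X|\le|V|/10$ has at least $|X|$ neighbors outside $X$.

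A *wire* is a pair of Boolean variables. It is *live* if it reads 01 or 10, in which case it carries a bit. Our predicates have $3r$ slots, one for each literal of a walk. Each slot has two groups of wires, and there is also a group of spare wires. All groups have a large constant size. A string is *active* if all its wires are live and there are truth values for the slots such that:

- the first group of each slot carries its value, and the second carries the complement;
- each of the $r$ clauses has a true slot.

The predicate $P_b$ accepts the active strings and the constant string $b\cdots b$. This gives the first assertion.

For each walk create one $P_0$ constraint and one $P_1$ constraint. Two constraints share a spare wire if their walks are equal or adjacent in $H$. Whenever the $i$th clauses of two different constraints have a common variable, the constraints share a wire in the groups that carry the value of that variable. All remaining wires are private, so the degree is 2. A satisfying assignment of the formula makes every constraint active.

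Now suppose that the formula has value at most $1-\varepsilon$. Fix an assignment to the instance, and let $X$ be the set of walks that have an active constraint. For each $i$, the active constraints give consistent values to the variables of their $i$th clauses. Hence $|X|\le|V|/10$.

A walk outside $X$ has at most one satisfied constraint, since its two constraints share a wire. If it is adjacent to $X$ it has none, since both of its constraints contain a live wire. At least $|X|$ walks are of the latter kind. So at most $|V|$ of the $2|V|$ constraints are satisfied. $\square$

## 3 The LP algorithm for Max-CSP with literals

Let $n$ be a sufficiently large fixed power of 2. The notation $O(\cdot)$ hides absolute constants. Set
$$\alpha=2^{-n-1},\quad K=n^7,\quad \kappa=n^{-3},\quad B=10^4K,\quad A=3000K+1,\quad \delta=1/B,$$
$$m=100B,\quad M=m^2,\quad \zeta=\frac{\delta}{2m},\quad p_0=\frac AB,\quad p_1=(1-\zeta)p_0 .$$
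Then $\gcd(A,B)=1$ and $0.3\le p_1<p_0\le0.31$. For $0\le j<K$ put $d_j=10\delta j<0.001$.

A much larger integer $N$ will be fixed in Lemma 4.2, and $L$ is an odd integer with $2^L\ge100N$. This section holds for every $N$. We write $|x|$ for Hamming weight.

### 3.1 The predicates

All predicates have the same list of arguments, made up of a selector and many blocks.

**The selector :** It consists of the following.

- Two strings $a,b\in\{0,1\}^n$.
- *Quadruples* $x_0,\dots,x_{K-1}\in\{0,1\}^4$.
- $n+2$ *coins*. Each coin is the parity of $n+1$ arguments of its own, one of which is called its *fair bit*.

The other arguments of the coins, together with the bits of $a$ and $b$, are the *zero bits*. There are $n^2+4n$ of them. The first $n$ coins form a string $c$, and the last two form an index $s\in\{1,2,3,4\}$. For $t\in\{0,1\}^n$, let $j(t)$ be the number given by its first $\log_2K$ bits.

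The *type* $(t,\sigma)\in\{0,1\}^n\times\{0,1\}$ of the selector is determined by two rules.

1. If $a\ne b$, set $t_i=a_i$ where $a_i\ne b_i$, and $t_i=c_i$ elsewhere. Let $\sigma$ be bit $s$ of $x_{j(t)}$.
2. If $a=b$, scan the quadruples cyclically from index $j(c)$ until reaching one, $x_j$, whose weight is not 2. Let $t$ be $c$ with its first $\log_2K$ bits replaced by $j$. Let $\sigma=1$ if $|x_j|>2$, and $\sigma=0$ otherwise. If all weights are 2, there is no type.

**The blocks :** A *block* consists of $K$ *octets* of eight bits each, and $L$ *value bits*. Its *value* is the majority of its value bits. It is *on* if every octet has weight at most 3. Its *label* is its value if it is on, and is *off* otherwise.

The arguments include two blocks $U,U'$ and $N$ *alarm rows* of $B$ blocks each. The following bits are *monitored*, and each has a *nominal probability*.

| Monitored bit | Nominal probability |
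|---|---|
| each fair bit | $1/2$ |
| the four bits of $x_j$ | $0.48+d_j,\ \ 0.47+d_j,\ \ 0.46-d_j,\ \ 0.59-d_j$ |
| each bit of octet $j$ of $U$ | $0.1+d_j$ |
| the value of $U$, and of each block in an alarm row | $p_1$ |

A *monitored literal* $w$ is a monitored bit or its negation, and $q_w$ denotes its nominal probability. Since $\gcd(A,B)=1$, there are integers $m_w\in[m,m+B)$ and $c_w\geq1$ with
$$\delta\le m_wp_0-c_w-q_w<2\delta. \tag{1}$$
For each $w$, the arguments include $4M$ *witness rows* of $m_w$ blocks each. This completes the list.

**Honest strings :** A string of arguments is *honest* if the following hold.

- All zero bits are 0, and all quadruples have weight 2.
- In every block, each octet has weight at most 1 and all value bits agree. Also $U=U'$.
- The values in each alarm row sum to at most $A$.
- The values in each witness row of $w$ sum to at least $c_w+w$.

**Alarms, prizes and faults :** These three events depend only on the labels.

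- There is an *alarm* if all blocks of some alarm row have label 1.
- There is a *prize* if $U$ is on, there is no alarm, and for some $w$ at least $M$ of its witness rows contain a block of label 1.
- There is a *fault* if $U$ is on, there is no prize, and either there is an alarm or the labels of $U$ and $U'$ differ.

Note that every honest string has a prize. For each type define the affine function
$$S_{t,\sigma}=(2\sigma-1)\frac{|x_{j(t)}|-2}{2}+\sum_{i=1}^n(2t_i-1)(a_i-b_i).$$
The predicate $P_{t,\sigma}$ accepts a string if at least one of the following holds:

- the string is honest;
- its type is $(t,\sigma)$ and there is no fault;
- there is a prize and $S_{t,\sigma}\ge1/2$.

Let $\Gamma$ be the set of these $1/\alpha$ predicates.

The function $S_{t,\sigma}$ vanishes on honest strings and is never below $-n-1$. It is at least $1/2$ on every dishonest string accepted by $P_{t,\sigma}$. Indeed, under rule 1 the sum is at least 1 and the first term is at least $-1/2$. Under rule 2 the sum is 0 and the first term is at least $1/2$.

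### 3.2 The rounding

**Linear relaxation :** The program *(LP)* has a number $p_v\in[0,1]$ for each variable $v$. For each constraint $C$ it has a distribution $\mu_C$ on assignments to the variables of $C$, with marginals $p_v$. It maximizes $\sum_C\Pr_{\mu_C}[C\text{ is satisfied}]$.

The *uncertainty* of $v$ is $u=\min(p_v,1-p_v)$. To *keep* $v$ is to give it its more likely value, with a tie broken arbitrarily in advance. To *flip* $v$ is to give it the other value.

The *octet window* of index $j$ is the closed interval of radius $4\delta$ around $0.1+d_j$. The four *quadruple windows* of index $j$ have the same radius, and centers
$$0.48+d_j,\qquad0.47+d_j,\qquad0.46-d_j,\qquad0.41+d_j.$$
These centers are the nominal uncertainties, and all windows are disjoint. Cut $[0,1/2]$ at $0.4,\ 0.45,\ 0.465,\ 0.475,\ 0.49$ into intervals $I_1,\dots,I_6$. Define
$$g(u)=\begin{cases}6\,\dfrac{\kappa(1-2u)+1/K}{1-1/K}&\text{in an octet window,}\\[2mm] 6\,\dfrac{\kappa(1-2u)}{1-1/K}&\text{in a quadruple window,}\\[2mm] 6\kappa(1-2u)&\text{elsewhere.}\end{cases}$$
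Then $0\le g\le7\kappa$. Put $\lambda=\kappa\zeta/200$ and $\eta=1/(400KM)$.

**Algorithm $A_{LP}$ :**

1. Solve *(LP)*. Choose an index $j$ and an action $\xi\in\{\text{keep},\text{flip}\}$ uniformly.
2. Apply $\xi$ to each variable whose uncertainty is in one of the first three quadruple windows of index $j$. Apply the opposite action in the fourth.
3. Treat the remaining variables in one of two modes, using independent random choices.
   - *Noisy mode*, with probability $1-\lambda$. Choose $\iota\in\{1,\dots,6\}$ uniformly. Flip the variables in the octet window of index $j$. All other variables are *free*. Keep a free variable with probability $(1+g(u))/2$ if $u\in I_\iota$, and with probability $1/2$ otherwise.
   - *Sharp mode*, with probability $\lambda$. Choose $\theta\in[p_0,p_0+\zeta/2]$ uniformly. If $u\le4\delta$, flip with probability $\eta$. If $4\delta<u\le\theta$, keep. If $\theta<u<0.4$, apply $\xi$. If $u\ge0.4$, flip with probability $1/2$.

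**Theorem 3.1** *On every instance of Max-CSP($\Gamma$) with literals, $A_{LP}$ has an expected approximation ratio of at least $\alpha$.*

**Proof :** Keeping or flipping a variable also keeps or flips its negation. So we may consider a single constraint $P=P_{t,\sigma}$, with local distribution $\mu$ on its arguments. Write $S=S_{t,\sigma}$ and
$$r=\Pr_\mu[P\text{ rejects}],\qquad \omega=\Pr_\mu[\text{the string is not honest}].$$
We show that the output satisfies $P$ with probability at least $\alpha(1-r)$. The properties of $S$ give
$$E_\mu[S]\ge\frac{\omega-r}2-(n+1)r\ge\frac\omega2-(n+2)r. \tag{2}$$
The first lemma turns (2) into a gain by means of a small linear bias, a device familiar from [Hast05].

**Lemma 3.2** *In the noisy mode, $P$ is satisfied with probability at least $\alpha(1-r+\kappa\omega/3-e^{-n/3})$.*

**Proof :** Given $\Phi=(j,\xi,\iota)$, the arguments are independent. Let $D_0,D_1,\dots,D_n$ be the conditional expectations of the terms of $S$, with $D_0$ for the quadruple term. By the choice of $g$, an argument of marginal $p$ is set to 1 with overall probability $\frac12+\kappa(p-\frac12)$. Since $S$ vanishes at $(\frac12,\dots,\frac12)$,
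$$E_\Phi\Big[\sum_iD_i\Big]=\kappa E_\mu[S].$$

Let $\mathcal E$ be the event that rule 1, applied whether or not $a\ne b$, produces $(t,\sigma)$. If the coins are exactly fair, then coordinate $i$ of the type is correct with probability $(1+D_i)/2$, and the selected bit of $x_{j(t)}$ is $\sigma$ with probability $(1+D_0)/2$. In that case
$$\Pr[\mathcal E\mid\Phi]=\alpha\prod_{i=0}^n(1+D_i). \tag{3}$$

Call $\Phi$ *good* if all zero bits are free. Zero bits have marginals at most $\omega$, so every $\Phi$ is good when $\omega\le0.02$. In all cases, therefore, $\Phi$ fails to be good with probability $O(\omega n^2/K)$. For good $\Phi$ each coin has bias at most $(7\kappa)^n$, so (3) holds up to a factor $1\pm e^{-n}$.

For good $\Phi$ and $i\ge1$ we have $|D_i|\le6\kappa\omega$ if $\omega\le0.02$, and $|D_i|\le7\kappa$ always. Thus $D_i=O(\kappa\omega)$. Also $|D_0|\le1$, and $E|D_0|=O(\kappa)$ because the bits of $x_{j(t)}$ are free for all but four values of $j$. So for good $\Phi$,
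$$\prod_{i=0}^n(1+D_i)=1+\sum_{i=0}^nD_i+O\big(n\kappa\omega|D_0|+n^2\kappa^2\omega^2\big).$$
For the other $\Phi$ we use $|1+\sum_i D_i|\le n+2$. Averaging and applying (2),
$$E_\Phi\Big[\mathbf 1_{\rm good}\prod_i(1+D_i)\Big]\ge1+\kappa E_\mu[S]-O(\kappa\omega/n)\ge1-r+0.4\kappa\omega. \tag{4}$$

If $\mathcal E$ occurs, $a\ne b$ and $U$ is off, then $P$ accepts. For good $\Phi$,
$$\Pr[\mathcal E,\ a=b\mid\Phi]\le4\alpha\,(0.6)^n,\qquad \Pr[\mathcal E,\ U\text{ on}\mid\Phi]\le4\alpha\Pr[U\text{ on}\mid\Phi].$$
It remains to show that $\Pr[U\text{ on}]\le e^{-n}+O(\omega/K)$.

Suppose that $\omega\le0.02$. The marginals in an octet sum to at most $1+8\omega<1.2$, so at least six of them are below $0.4$. Each of these six bits is flipped or free, and is set to 1 with probability at least $0.4$. Hence $U$ is on with probability at most $(1-0.4^4)^K$.

Suppose that $\omega>0.02$. The block $U$ has $8K$ octet bits. So for all but 16 values of $j$, at least half of its octets are entirely free. Hence $U$ is on with probability at most $16/K+(1-0.4^4)^{K/2}$. $\square$

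The error $e^{-n/3}$ matters only when $\omega$ is small. For $\omega<\zeta/20$, let $h(w)$ be the probability that $w=1$ under $\mu$ conditioned on honesty. The marginal of each argument is within $\omega<\delta$ of its conditioned marginal. Call $\mu$ *nominal* if $h(w)\le q_w+3\delta$ for every monitored literal $w$.

**Lemma 3.3** *Let $\omega<\zeta/20$ and let $\mu$ be nominal. Then $P$ is satisfied with probability at least $\alpha(1-r+\kappa\omega/3)$ in the noisy mode, and at least $\alpha(1-6\omega/\zeta)$ in the sharp mode.*

**Proof :** Both literals of each monitored bit are monitored. So the corresponding arguments have marginals within $4\delta$ of their nominal probabilities. In both modes, step 2 makes $x_j$ equal to 0000 or 1111, with equal probability.

*Noisy mode.* Octet $j$ of $U$ becomes all ones, so there is no fault. The coins are exactly fair, because fair bits lie in $I_6$, zero bits lie in $I_1$, and only one interval is biased. By (3) and (4), $\Pr[\mathcal E]\ge\alpha(1-r+0.4\kappa\omega)$. We must correct this for the use of rule 2 when $a=b$.

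Fix $\iota$. The pair $(a,b)$ is then independent of the coins and the quadruples. Each quadruple other than $x_j$ has at most one biased bit. Complementing all four bits preserves the event that the weight is 2, so the weight differs from 2 with probability exactly $5/8$. Thus the joint law of $j$ and the index selected by rule 2 does not depend on $\iota$. By cyclic symmetry the selected index is uniform.

Let $\beta_\iota=2\Pr[1]-1$ for the bit of $x_{j(t)}$ that lies in $I_\iota$, when this bit is free, and put $\beta_1=\beta_6=0$. Given that this quadruple is free and has weight other than 2, its weight exceeds 2 with probability $\frac12(1+\frac35\beta_\iota)$. Hence, given $\iota$ and $a=b$, rules 1 and 2 produce $(t,\sigma)$ with respective probabilities
$$\alpha\big(1+(2\sigma-1)C_1\beta_\iota\big)\qquad\text{and}\qquad\alpha\big(1+(2\sigma-1)C_2\beta_\iota\big),$$
where $C_1,C_2\in[0,1]$ do not depend on $\iota$.

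For $2\le\iota\le5$ we have $\Pr[a=b\mid\iota]=2^{-n}$. Moreover,
$$\sum_\iota\beta_\iota=\frac{12\kappa}{1-1/K}\big(E_\mu|x_{j(t)}|-2\big)=O(\kappa\omega).$$
The correction is therefore $O(2^{-n}\alpha\kappa\omega)$, which proves the first bound.

*Sharp mode.* The coins are fair, the bits of $a$ and $b$ are independent and identically distributed, and the quadruples other than $x_j$ are uniform. The same computation shows that the type is $(t,\sigma)$ with probability exactly $\alpha$, for every $\theta$.

All octets of $U$ and $U'$ become zero. The marginals of their $2L$ value bits lie in one interval of length $2\omega$. If $\theta$ avoids this interval, the two labels agree.

Each alarm row has a block whose value $z$ satisfies $h(z)\le p_0$. Its value bits have marginals in $(4\delta,p_0+\omega]$. If $\theta>p_0+\omega$ they all become 0, and there is no alarm. So a fault is possible only when $\theta$ lies in a set of probability at most $6\omega/\zeta$. $\square$

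**Lemma 3.4** *Let $\omega<\zeta/20$ and let $\mu$ not be nominal. Then $P$ is satisfied with probability at least $\eta^2/20$ in the sharp mode.*

**Proof :** Let $h(w)>q_w+3\delta$. By honesty and (1), the numbers $h(z)$ for the values $z$ in any witness row of $w$ sum to more than $m_wp_0+\delta$. From each of the $4M$ rows choose a block with $h(z)>p_0+\zeta$. Its value bits have marginals above $\theta$.

Fix $j$ and $\theta$. The joint law of the arguments of uncertainty above $\theta$ is invariant under complementation. Every other value bit of a chosen block is 1 with probability at least $1-\eta$, independently. So each chosen block has value 1 with probability at least $1/2$. By Markov's inequality, at least $M$ of them have value 1 with probability at least $1/3$.

We exclude three events.

- An octet bit of $U$ or of a chosen block, of uncertainty at most $4\delta$, is flipped. This has probability at most $8K(4M+1)\eta\le0.1$.
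- $\theta\le p_0+\omega$. This has probability at most $0.1$.
- $\theta>p_0+\omega$ and there is an alarm. Each alarm row has a block with $h(z)\le p_0$, whose value is then 1 with probability at most $(4\eta)^{L/2}\le2^{-L}$. So this has probability at most $0.01$.

Outside the first event, an octet bit of $U$ or of a chosen block can be 1 only if its marginal exceeds $\theta>0.3$. An octet has at most three such bits, so all these blocks are on. Hence there is a prize with probability at least $0.1$.

Independently of the blocks, with probability at least $\eta^2/2$ we have $a_i=t_i\ne b_i$ for $i=1,2$, while all other bits of $a$ and $b$ are 0. Then $S\ge1$, and together with the prize this makes $P$ accept. $\square$

We now finish the proof of Theorem 3.1. Recall that $\kappa,\zeta,\lambda,\eta$ are inverse polynomial in $n$.

- If $\omega\ge\zeta/20$, Lemma 3.2 gives probability at least $(1-\lambda)\alpha(1-r+\kappa\zeta/70)\ge\alpha(1-r)$.
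- If $\omega<\zeta/20$ and $\mu$ is nominal, Lemma 3.3 suffices, because $6\lambda\omega/\zeta\le(1-\lambda)\kappa\omega/3$.
- Otherwise Lemma 3.4 gives probability at least $\lambda\eta^2/20\ge2^{-n-1}=\alpha$. $\square$

The algorithm can be made deterministic. Only polynomially many choices of $(j,\xi,\iota,\theta)$ behave differently, and for each of them the method of conditional expectations applies.

## 4 Hardness on instances of bounded degree

**Theorem 4.1** *Assume the Unique Games Conjecture. There is a constant $\Delta_0$ such that, for every $\varepsilon>0$, it is NP-hard to distinguish value at least $1-\varepsilon$ from value at most $\alpha+\varepsilon$ on instances of Max-CSP($\Gamma$) of degree at most $\Delta_0$.*

The point is that $\Delta_0$ does not depend on $\varepsilon$. We first show that prizes are rare in Gaussian space, then transfer this to instances of unbounded degree, and finally reduce the degree.

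### 4.1 Prizes are rarer than alarms

Let $\Sigma$ be the set of blocks whose octets have weight at most 1 and whose value bits agree. Define a distribution $\pi$ on $\Sigma$ in which the value and the octets are independent. The value is 1 with probability $p_1$, and each bit of octet $j$ is 1 with probability $0.1+d_j$.

Generate a random honest string by the following independent choices.

- The octets of all blocks other than $U'$ are drawn as in $\pi$.
- The fair bits, the quadruples and the value of $U$ are drawn with their nominal probabilities. Quadruples can be given weight exactly 2, since their probabilities sum to 2. Set $U'=U$.
- The values in an alarm row are all 0 with probability $\zeta$. Otherwise they form a uniform string of weight $A$.
- Given $w$, the values in a witness row of $w$ form a uniform string of weight $c_w+w+Z$. Here $Z$ is a fresh bit of mean $m_wp_1-c_w-q_w$, which lies in $[0,1]$ by (1).

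Let $k$ be the number of blocks other than $U'$, and let $\nu$ be their joint law on $\Sigma^k$. Every marginal of $\nu$ is $\pi$, and all probabilities may be taken rational.

Fix an orthonormal basis for the mean zero functions in $L^2(\pi)$. Evaluating it on the $k$ blocks gives $k$ random vectors. Replace them by centered Gaussian vectors with the same joint covariance. Take any number $R$ of independent copies, and let $G_i$ collect the copies of the $i$th vector.

Let $\Lambda$ be the simplex of distributions on the three labels. A *Gaussian labeling* is given by a measurable $\Lambda$-valued function $f$. It draws the label of block $i$ from $f(G_i)$, independently given the $G_i$.

We use the following consequence of [CDP15, Theorem 1]. Let $G_1,\dots,G_\ell$ be jointly Gaussian standard vectors. Suppose that all eigenvalues of their joint covariance lie in $[\lambda_-,\lambda_+]$, where $0<\lambda_-\le1\le\lambda_+$. Then for every $[0,1]$-valued $\phi$ of Gaussian mean $\chi$,
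$$\chi^{\ell/\lambda_-}\ \le\ E\prod_{i=1}^\ell\phi(G_i)\ \le\ \chi^{\ell/\lambda_+}. \tag{5}$$

Let $\mathcal A$ be the event that $U$ is on and there is an alarm. Let $\mathcal N$ be the event that changing at most one label produces a prize.

**Lemma 4.2** *If $N$ is large enough in terms of $n$, every Gaussian labeling satisfies $\Pr[\mathcal N]\le\frac{\alpha}{32}\Pr[\mathcal A]$.*

**Proof :** Let $\chi$ be the probability that a given block gets label 1. Put $T=4/\zeta=8mB$ and $\psi=\chi^T$. Among alarm and witness blocks, only the values are correlated.

The correlation matrix of the values in an alarm row has eigenvalue $\zeta A/(1-p_1)<1$ on the all-ones vector. By symmetry its other eigenvalues are equal, and hence at least 1. By (5), all labels in the row are 1 with probability at least $\chi^{B/(\zeta A)}\ge\psi$. The block $U$ is independent of this row, so $\Pr[\mathcal A]\ge\chi\psi$.

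Two values from different witness rows of $w$ have covariance $\mathrm{Var}(w)/m_w^2$, so their correlation is at most $2/m^2$. For $M-1$ blocks taken from different rows of $w$, we may therefore use $\lambda_+=3$. They all have label 1 with probability at most
$$\chi^{(M-1)/3}\le\chi^{3T+1}=\chi\psi^3.$$

The event $\mathcal N$ requires some such $M-1$ blocks to have label 1. There are at most $CN$ ways to choose $w$ and the blocks, where $C$ depends only on $n$. It also requires that at most one alarm row raises an alarm.

At least $N-1$ alarm rows are independent of one another and of the chosen blocks. Split them into two sets of at least $N/3$ rows each. One of the two sets must raise no alarm. Hence
$$\Pr[\mathcal N]\le2CN\chi\psi^3(1-\psi)^{N/3}\le\frac{10C}{N}\,\chi\psi,$$
using $\psi^2e^{-\psi N/3}\le5/N^2$. Take $N\ge320C/\alpha$. $\square$

### 4.2 Instances of unbounded degree

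Consider a list of $k$-tuples over a set $V$, and a map $f:V\to\Lambda$. We write $\Pr_f$ for the experiment that picks a random tuple $(v_1,\dots,v_k)$ and draws its labels independently from $f(v_1),\dots,f(v_k)$.

**Lemma 4.3** *Assume the Unique Games Conjecture and let $\varepsilon>0$. Consider lists in which each $v\in V$ occurs the same number $D_v$ of times in every position, and at most an $\varepsilon$ fraction of the tuples have a repeated entry. It is NP-hard to distinguish the following cases.*

- *Yes: some map $V\to\Sigma$ sends at least a $1-\varepsilon$ fraction of the tuples into the support of $\nu$.*
- *No: every $f:V\to\Lambda$ satisfies $\Pr_f[\mathcal N]\le\frac\alpha{32}\Pr_f[\mathcal A]+\varepsilon$.*

**Proof :** This is the standard reduction of [KKMO07, Rag08], with test distribution $\nu$. We use the conjecture in the following form [KR08]. For every $\varepsilon'>0$ there is an alphabet size $R$ for which it is NP-hard to distinguish value at least $1-\varepsilon'$ from value at most $\varepsilon'$ in a left regular bipartite unique game.

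Let $\nu'$ be $\nu$ with each entry independently resampled from $\pi$ with a positive rational probability at most $\varepsilon/(2k)$. Let $V$ consist of the pairs $(y,X)$, where $y$ is a right vertex and $X\in\Sigma^R$. To generate a tuple, choose a left vertex, $k$ independent neighbors $y_i$ of it, and $(X_1,\dots,X_k)\sim\nu'^{\otimes R}$. Entry $i$ is $y_i$ together with $X_i$, permuted according to the edge. List the outcomes with multiplicities proportional to their probabilities.

All positions have the same distribution. The octets of different entries are independent, so a repetition has probability at most $k^22^{-R}$. This is at most $\varepsilon$ when $\varepsilon'$ is small.

In the Yes case, map $(y,X)$ to the coordinate of $X$ named by the game's assignment to $y$. This fails on at most a $k\varepsilon'+\varepsilon/2$ fraction of the tuples.

In the No case, average $f$ over the neighbors of each left vertex, with the edge permutations applied. This gives a function $F:\Sigma^R\to\Lambda$ for each left vertex, and given that vertex the labels are drawn independently from the $F(X_i)$.

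The invariance principle [Mos10, IM12] provides constants $D$ and $\tau>0$, independent of $R$, with the following property. If all degree $D$ influences of $F$ are at most $\tau$, then the law of the $k$ labels is within total variation distance $\varepsilon/4$ of a Gaussian labeling. That labeling is obtained by applying the resampling noise to $F$, evaluating the resulting multilinear polynomial on Gaussians, and projecting onto $\Lambda$. Lemma 4.2 applies to it.

Suppose that more than an $\varepsilon/2$ fraction of the left vertices have a coordinate of degree $D$ influence above $\tau$. Then the usual decoding by influential coordinates [KKMO07] satisfies a positive fraction of the game that depends only on $\varepsilon,\tau,D$. Taking $\varepsilon'$ below this fraction rules this out, and the lemma follows. $\square$

### 4.3 Reducing the degree without loss

We replace each element of $V$ by an expander of copies, as in [PY91]. Each block is reached by an independent expander step, as in fortification [Mosh14]. The usual charging argument fails here, since one deviating copy takes part in far more potential prizes than equality tests. Instead we use the event $\mathcal N$, which already allows for one deviating copy.

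**Proof of Theorem 4.1 :** Put $\rho=\alpha/(200k^2)$. Fix $d$ such that $d$-regular multigraphs of every size can be constructed efficiently, with all nontrivial normalized eigenvalues at most $\rho^3$ in absolute value. Neither constant depends on $\varepsilon$.

Take a list from Lemma 4.3. For each $v$ take such a graph on $D_v$ points. At each point place two blocks of fresh variables, called its two *sides*. These $2D_v$ blocks are the *copies* of $v$. For every position $i$, match the occurrences of $v$ in position $i$ bijectively with the points. The point matched to an occurrence is its *anchor*.

For each tuple, create one *gadget* for every outcome of the following experiment.

- Independently for each of the $k$ positions, take a random neighbor of the anchor and a random side. Use this copy as the block in that position.
- For $U'$, take another independent neighbor of the anchor of $U$, and the side opposite to that of $U$.

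A gadget has its own fresh selector variables, and consists of all $1/\alpha$ predicates applied to these arguments. The degree is bounded by a constant $\Delta_0$ that depends only on $k,d,\alpha$. At the end we delete the gadgets of tuples with a repeated entry. This makes the variables of each constraint distinct and changes values by $O(\varepsilon)$. We analyze the instance before the deletion.

**Completeness :** Give every copy of $v$ the block assigned to $v$. If a tuple is mapped into the support of $\nu$, each of its gadgets has a selector setting that makes the string honest. So the value is at least $1-\varepsilon$.

**Soundness :** Fix an assignment. In a gadget without a prize, at most one predicate accepts, and none does if there is a fault. Let $\mathcal M$ be the event that $U$ is on and the labels of $U,U'$ differ. For a random gadget, the probability of a fault is at least $\Pr[\mathcal A]$, and also at least $\Pr[\mathcal M]-\Pr[\text{prize}]$. Therefore
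$$\text{value}\le\alpha-\frac\alpha2\big(\Pr[\mathcal A]+\Pr[\mathcal M]\big)+2\Pr[\text{prize}]. \tag{6}$$

Let $f_v\in\Lambda$ be the distribution of labels among the copies of $v$. Let $Y$ be the average of $1-\|f_v\|_2^2$, with weights $D_v$. For a tuple $(v_1,\dots,v_k)$, let $F_i\in\Lambda$ be the law of the label in position $i$ of its gadgets. Over the anchors of $v$, the mean of $F_i$ is $f_v$. So the eigenvalue bound gives, for a random tuple,
$$E\|F_i-f_{v_i}\|_2^2\le\rho^6Y. \tag{7}$$

Given the tuple, let $F$ be the law of the label of $U$. The labels of $U$ and $U'$ agree with probability at most $\|F\|_2^2$, because $F$ is the average of the laws on the two sides. When they differ, at least one of the blocks is on, and the two play symmetric roles. By (7),
$$\Pr[\mathcal M]\ge\tfrac12(1-\rho^6)Y\ge Y/4. \tag{8}$$

Call a label $\ell$ *rare* at $v$ if $f_v(\ell)<\rho$. The rare labels have total mass at most $2\rho$, and at most $2(1-\|f_v\|_2^2)$. Let $f^*(v)$ be $f_v$ conditioned on the label not being rare. Let $R_i$ be the mass of the rare labels under $F_i$, so that $E[R_i]\le2Y$.

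Call a tuple *regular* if $\|F_i-f_{v_i}\|_2\le\rho^2$ for all $i$. By (7), at most a $k\rho^2Y$ fraction of the tuples are not regular. In a regular tuple $R_i\le4\rho$, and for every label that is not rare, the ratio of $F_i$ to $f^*(v_i)$ lies in $[1-3\rho,1+\rho]$. A product of up to $k$ such ratios lies in $[1/2,2]$. Hence
$$\Pr[\mathcal A]\ge\tfrac12\Pr_{f^*}[\mathcal A]-k\rho^2Y. \tag{9}$$

Next, classify the prizes of a regular tuple by their number of rare labels. Let $q$ be the probability of $\mathcal N$ for this tuple under $f^*$.

- Prizes with no rare label have probability at most $2q$.
- If a prize has exactly one rare label, then replacing it by any other label gives $\mathcal N$. These prizes have probability at most $2q\sum_iR_i\le2q$.
- Two or more rare labels occur with probability at most $(\sum_iR_i)^2\le4k\rho\sum_iR_i$.

Averaging over the tuples,
$$\Pr[\text{prize}]\le4\Pr_{f^*}[\mathcal N]+8k^2\rho Y+k\rho^2Y. \tag{10}$$

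Substituting (8), (9) and (10) into (6) yields
$$\text{value}\le\alpha+8\Big(\Pr_{f^*}[\mathcal N]-\frac\alpha{32}\Pr_{f^*}[\mathcal A]\Big)-\Big(\frac\alpha8-16k^2\rho-3k\rho^2\Big)Y.$$
The last bracket is positive by the choice of $\rho$. So in the No case the value is at most $\alpha+8\varepsilon$. Rescaling $\varepsilon$ completes the proof. $\square$

Theorems 3.1 and 4.1 together give the main result.

**Corollary 4.4** *Assume the Unique Games Conjecture and P $\ne$ NP. For Max-CSP($\Gamma$) with literals,*
$$\alpha_\Delta(\Gamma)=\alpha(\Gamma)=2^{-n-1}\qquad\text{for every }\Delta\ge\Delta_0.$$

The construction uses many predicates of very large arity. We do not know whether a single predicate with literals can have the same property, nor what the smallest possible arity is.
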